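# Exponential Lower Bounds for the Gibbs Sampler over Correctly Specified Mixtures of Gaussians

Claude

*Autonomous unpublished manuscript*

## Abstract

Draw $n$ points in $\mathbb R^d$ from any well-separated mixture of $k\ge3$ spherical Gaussians, and run the Gibbs sampler with the correct $k$ and any symmetric Dirichlet prior. We prove that for $C_0d\le n\le e^d$, with high probability, the mixing time is at least $(\log(n/d))^{\Omega(d)}$, even when label switching is ignored. This is exponential in $n$ when $n$ is proportional to $d$. The earlier bound of Tosh and Dasgupta is at most polynomial in $n$ for a fixed Dirichlet parameter. We also determine the mixing time on their misspecified instance, up to a constant in the exponent.

## 1. Introduction

A Bayesian analysis of a mixture model yields a posterior distribution over clusterings of the data. This distribution is usually explored by Gibbs sampling (Diebolt & Robert, 1994), so the analysis is reliable only if the sampler converges in reasonable time. We study this question for the standard model

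$$
\begin{aligned}
(w_1,\dots,w_k)&\sim\text{Dirichlet}(\alpha,\dots,\alpha), & \mu_1,\dots,\mu_k&\sim\mathcal N(\mu_0,\sigma_0^2I_d),\\
z_i&\sim\text{Categorical}(w_1,\dots,w_k), & x_i&\sim\mathcal N(\mu_{z_i},\sigma^2I_d).
\end{aligned}\tag{1}
$$

The closest earlier work is by Tosh and Dasgupta (2014). They measured convergence on unlabelled partitions and proved two lower bounds, each for a particular arrangement of tight clusters at distance $r$. When six clusters are fitted with three components, their bound is $\frac1{24}e^{r^2/8\sigma^2}$. When three clusters are fitted with three components, their bound is the smaller of a term of order $e^{r^2/96\sigma^2}$ and a term of order $n^{\alpha-d/2}$. Both bounds stay bounded as $n$ grows, and the second is below one whenever $d\ge2\alpha$. We know of no later improvement for this sampler.

Several related results concern other models or algorithms. Jonasson (2017) proved slow mixing for latent Dirichlet allocation, and Tosh and Dasgupta (2019) proved that sampling mixture posteriors is hard on worst-case data. With fixed weights, the population likelihood can have bad local maxima in which one component covers several clusters while others share one (Jin et al., 2016; Chen et al., 2020). Zhang et al. (2026) construct high-dimensional mixtures on which gradient EM is slow.

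On the positive side, Mou et al. (2019) and Ascolani et al. (2025) analyze modified samplers. Kumar et al. (2026) sample the posterior in polynomial time when the data come from (1), $k=o(d)$, and $n$ is at least of order roughly $d^3$. Their algorithm first localizes the parameters with a separate estimator.

In this paper, we show that the Gibbs sampler itself is exponentially slow on typical data from (1). No special arrangement of the means is needed, and no choice of $\alpha$ avoids the problem.

### 1.1. High-Level Overview

Our first result makes the misspecified bound tight.

**Theorem 6.1 (informal).** *On the six-cluster instance of Tosh and Dasgupta, $\tau_{mix}=\exp(\Theta(nr^2/\sigma^2))$.*

Our main result concerns the correctly specified case. Write $L=\log(n/d)$.

**Theorem 6.2 (informal).** *Draw the data from any mixture of $k\ge3$ Gaussians whose weights are bounded below and whose means are plausible under the prior and at squared distance at least $C_0\sigma^2L$ from each other. If $C_0d\le n\le e^d$, then with high probability $\tau_{mix}\ge L^{d/9}$ for every $\alpha>0$. For fixed $\alpha$, $\tau_{mix}\ge L^{(1/2-o(1))d}$ as $n/d\to\infty$.*

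When $n=C_0d$, constant separation suffices and the bound is $e^{\Omega(n)}$. This order is optimal. The theorem also covers the systematic scan and the uncollapsed sampler.

As in Tosh and Dasgupta's argument, we consider states in which one component covers two true clusters and two components share another. To escape, the sampler must free one of the sharing components. Their analysis relies on a large $\alpha$ to prevent this.

We show that the noise in the data also prevents it. A Gaussian sample contains a set of about $d/\log L$ points that all lie far out in a common direction. We call such a set a *core*. A component holding a core has unusually high posterior weight, and it loses a factor of about $L^{d/2}$ by giving up most of the core. The main work is to show that nothing it takes in exchange makes up for this loss.

The exponent $d\log\log(n/d)$ is reminiscent of the $\log\log n$ growth of the mixture likelihood ratio (Hartigan, 1985). Atypical projections of Gaussian samples have been studied by Bickel et al. (2018) and Montanari and Zhou (2022).

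## 2. Preliminaries

Since $a\log(ed/a)\le d$, for all $1\le a\le n$ we have

$$\binom na\le(en/a)^a\le e^{aL+d}.\tag{2}$$

We use four standard facts.

**(F1)** Chernoff's method gives $\Pr(\chi^2_d\ge y)\le2^{d/2}e^{-y/4}$. For $y\ge1$ it also gives $\Pr(\chi^2_d\ge dy)\le(ye^{1-y})^{d/2}$.

**(F2)** An $s\times d$ standard Gaussian matrix has expected operator norm at most $\sqrt s+\sqrt d$ (Davidson & Szarek, 2001).

**(F3)** For a standard Gaussian vector $\xi$ and a closed set $E$, $\Pr(\xi\in E)\Pr(\operatorname{dist}(\xi,E)>\Delta)\le e^{-\Delta^2/4}$ (Maurey, 1991).

**(F4)** A ball of radius $R$ in $\mathbb R^d$ has volume between $(4R^2/d)^{d/2}$ and $(2\pi eR^2/d)^{d/2}$.

## 3. Mixture Models and Gibbs Sampling

In all proofs we translate and rescale so that $\mu_0=0$ and $\sigma=1$. For an index set $A$, let $\bar x_A$ be the mean of its points and let $SS(A)=\sum_{i\in A}\|x_i-\bar x_A\|^2$. For disjoint $A$ and $B$,

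$$SS(A\cup B)-SS(A)-SS(B)=\frac{|A||B|}{|A|+|B|}\|\bar x_A-\bar x_B\|^2.\tag{3}$$

A labelling $z\in\{1,\dots,k\}^n$ has clusters $C_j=\{i:z_i=j\}$ of sizes $n_j$, and we put $SS(z)=\sum_jSS(C_j)$. Its posterior probability (Tosh & Dasgupta, 2014, Eq. (3) and Lemma 5.2) is

$$\pi(z)\propto e^{-SS(z)/2}\prod_{j=1}^k\frac{\Gamma(n_j+\alpha)}{(1+\sigma_0^2n_j)^{d/2}}\exp\left(-\frac{n_j\|\bar x_{C_j}\|^2}{2(1+\sigma_0^2n_j)}\right).\tag{4}$$

The *collapsed Gibbs sampler* repeatedly picks a uniformly random index and resamples its label given the others.

More generally, a *single-site sampler* is a sequence of Markov kernels, each of which preserves $\pi$ and changes at most one label. We allow auxiliary variables. In that case the kernels preserve a joint law with marginal $\pi$, and starting at $z$ means starting from that law conditioned on $z$. For example, a sweep of the uncollapsed sampler is $n+1$ single-site steps, because the labels are independent given the parameters.

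We define $\tau_{mix}$ as the least $t$ such that, from every starting labelling, the unlabelled partition at time $t$ is at total variation distance less than $1/4$ from its posterior law. For the collapsed sampler, this is the quantity studied by Tosh and Dasgupta.

For a set $V$ of labellings, let $[V]$ be its closure under permutations of the labels. Let $\partial V$ be the set of labellings outside $V$ that differ in one coordinate from a member of $V$. The next lemma is a form of the usual bottleneck bound.

**Lemma 3.1.** *If $\pi([V])\le1/2$, then every single-site sampler has $\tau_{mix}\ge\pi(V)/(4\pi(\partial V))$.*

*Proof.* Start from the stationary law conditioned on $V$. At each time, the labelling lies in $\partial V$ with probability at most $\pi(\partial V)/\pi(V)$. It cannot leave $V$ without visiting $\partial V$. So at any time $t\le\pi(V)/(4\pi(\partial V))$ it lies in $V$ with probability at least $3/4$. By averaging, the same holds from some fixed start. Membership in $[V]$ depends only on the partition, so the distance at time $t$ is at least $1/4$. ∎

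**Lemma 3.2.** *The collapsed Gibbs sampler has $\tau_{mix}=O(n^2\pi_{\min}^{-5})$, where $\pi_{\min}=\min_z\pi(z)$.*

*Proof.* Neighboring labellings satisfy $\pi(z)P(z,z')\ge\pi_{\min}^2/n$, so the conductance $\Phi$ is at least $\pi_{\min}^2/n$. The kernel $P$ is an average of orthogonal projections, so it is reversible with nonnegative spectrum. Such a chain mixes in $O(\Phi^{-2}\log(1/\pi_{\min}))$ steps (Sinclair & Jerrum, 1989). ∎

## 4. Moving Points Between Distant Clusters

Tosh and Dasgupta bound the probability of one unfavorable move. We need the cost of many such moves together. The proof of the following lemma is in the Appendix.

**Lemma 4.1.** *Write $x_i=y_i+\xi_i$. Let $z'$ have nonempty clusters with means $c_1,\dots,c_k$, and let $z$ differ from $z'$ exactly on a set $D$ of size $h$. Suppose that for some $\gamma\in(0,1)$ and $\Xi\ge0$:*

1. *for $i\in D$, $\|y_i-c_{z_i}\|\ge\gamma r$ and $\|y_i-c_{z'_i}\|\le(1-\gamma)\|y_i-c_{z_i}\|$;*
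2. *every cluster of $z$ has at least $16h/\gamma$ points;*
3. *$\|\sum_{i\in E}\xi_i\|^2\le|E|\,\Xi$ for every $E\subset D$.*

*Then $SS(z)-SS(z')\ge\gamma^3hr^2/2-17k^2\Xi/\gamma$.*

## 5. Splitting a Single Gaussian

The following conventions apply here, in Section 6.2, and in the corresponding proofs. We fix $k$ and $\beta\in(0,1/k]$, assume $C_0d\le n\le e^d$, and put $\ell=\log L$. Constants in $O(\cdot)$ depend only on $k$ and $\beta$. The constant $C_0$ is chosen last, so $L$ may be assumed large. Note that $d\ge L$, and that factors polynomial in $n$ are $e^{O(d)}$.

Let $\xi_1,\dots,\xi_n$ be independent $\mathcal N(0,I_d)$ vectors. Let $T$ be a fixed set of $N\ge\beta n$ indices, which will be one true cluster. Define

$$s_0=\lceil d/\ell^2\rceil,\qquad s=\lceil d/\ell\rceil,\qquad M=\lfloor n/L\rfloor,\qquad\lambda=\sqrt{2L+2\ell}.$$

Thus $2s_0\le s<d<M\le N/2$. The lemmas of this section are proved in the Appendix.

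**Lemma 5.1.** *The following event $G$ has probability at least $1-4e^{-d}$.*

*(a) Every nonempty $A\subset\{1,\dots,n\}$ has $|A|\|\bar\xi_A\|^2\le4|A|L+16d$. In particular, $\|\bar\xi_A\|^2\le5L$ if $|A|\ge s_0/2$.*

*(b) $\|\bar\xi_A\|^2\le12\ell$ whenever $|A|=M$.*

*(c) $\|\bar\xi_A\|<\lambda$ whenever $|A|=d$.*

*(d) $N\|\bar\xi_T\|^2\le8d$.*

For $A\subset T$ of size $0<a<N$, we measure the gain from splitting $A$ off by

$$F(A)=\binom Na^{-1}m^{-d/2}\exp\Big(\frac m2\|\bar\xi_A-\bar\xi_{T\setminus A}\|^2\Big),\qquad m=\frac{a(N-a)}N.$$

All sums of $F(A)$ range over subsets of $T$.

**Lemma 5.2.** *Let $\eta=e^{-2L/3}$. Outside an event of probability at most $4e^{-d}$, $G$ implies*

$$\sum_{|A|=M}F(A)\le\ell^{O(d)}d^{-d/2},\qquad\sum_{|A|=d}F(A)\le e^{O(d)}(L/d)^{d/2},$$

$$\sum_{\eta N/2\le|A|\le2\eta N}F(A)\ge e^{-O(d)}(L/d)^{d/2}.$$

A set $S\subset T$ of size $s$ is a **core** if

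$$\|\bar\xi_S\|^2\ge2L+\ell^2-5\ell\log\ell$$

and every $S'\subset S$ of size $s_0$ satisfies $\|\bar\xi_{S'}\|^2\le2L+18\ell^2$.

**Lemma 5.3.** *A core exists with probability at least $1-8e^{-d\ell/L}$.*

**Lemma 5.4.** *Outside an event of probability at most $e^{-d}$, $G$ implies that every core $S$ satisfies*

$$F(S)\ge\ell^{-O(d)}(L/d)^{d/2},\qquad\sum_{|A\cap S|=s_0,\ |A|\le M}F(A)\le\ell^{O(d)}d^{-d/2}.$$

## 6. Mixing Rates

### 6.1. Misspecified Number of Clusters

The instance $X_M$ of Tosh and Dasgupta has six groups of equal size and diameter at most $r/32$. Their means are the vertices of a right triangular prism with all edges of length $r$. We write $n$ for the total number of points.

**Theorem 6.1.** *There are absolute constants $c,C>0$ such that, if $r\ge C\sigma$ and $n\ge n_0$, the collapsed Gibbs sampler with $k=3$ on $X_M$ satisfies*

$$e^{cnr^2/\sigma^2}\le\tau_{mix}\le e^{Cnr^2/\sigma^2}.$$

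*Here $n_0$ depends on $d$, $\alpha$, $\sigma_0/\sigma$ and a bound on $\max_i\|x_i-\mu_0\|/\sigma_0$.*

*Proof.* We have $n!/3^n\le\prod_jn_j!\le n!$. The product over $j$ in (4) agrees with $\prod_jn_j!$ up to factors polynomial in $n$. For $n\ge n_0$ it therefore varies by at most $4^n$ over all labellings. Since $0\le SS(z)\le3nr^2$, we get $\pi_{\min}\ge e^{-O(nr^2)}$. Lemma 3.2 gives the upper bound.

For the lower bound, choose three disjoint edges of the prism, and let $z'$ merge the two groups on each edge. A vertex is at distance $r/2$ from the midpoint of its own edge, and at least $\sqrt3r/2$ from the other two midpoints.

Put $H=\lfloor n/200\rfloor$. Lemma 4.1 applies to every $z$ at Hamming distance $H$ from $z'$, with $y_i=x_i$, $\Xi=0$ and $\gamma=1/3$. If $V$ is the set of labellings at distance less than $H$ from $z'$, then

$$\pi(\partial V)/\pi(V)\le3^n4^ne^{-Hr^2/108}.$$

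Two different choices of edges give labellings that differ in at least $n/6>2H$ places under every permutation of the labels. Their sets $[V]$ are therefore disjoint, and one has mass at most $1/2$. Apply Lemma 3.1 to that one. ∎

### 6.2. Correctly Specified Number of Clusters

Fix a partition $T_1,\dots,T_k$ of the indices and means $\mu_1,\dots,\mu_k\in\mathbb R^d$. Draw $x_i\sim\mathcal N(\mu_j,\sigma^2I_d)$ independently for $i\in T_j$. Let $r$ be the smallest distance between two of the means.

**Theorem 6.2.** *For every $k\ge3$ and $\beta\in(0,1/k]$ there are constants $C,C_0$ with the following property. Let $L=\log(n/d)$ and $\ell=\log L$, and suppose that*

$$C_0d\le n\le e^d,\qquad r^2\ge C_0\sigma^2L,$$

*and that $|T_j|\ge\beta n$ and $\|\mu_j-\mu_0\|\le2\sigma_0\sqrt d$ for all $j$. Then with probability at least $1-17e^{-d\ell/L}$, for every $\alpha>0$ and every single-site sampler,*

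$$\tau_{mix}\ \ge\ \max\left\{\Big(\frac L{\ell^{C}}\Big)^{d/2}\Big(\frac nd\Big)^{-\alpha},\ \ C^{-d}\Big(\frac nd\Big)^{\min(\alpha,d)/3}\right\}\ \ge\ L^{d/9}.$$

The failure probability is at most $17/d$, and it is exponentially small when $n=O(d)$.

Write $x_i=\mu_j+\xi_i$ for $i\in T_j$. Number the means so that $\|\mu_1-\mu_2\|=r$, and take $T=T_3$. From now on, assume $G$ and the conclusions of Lemmas 5.2–5.4. Together these have the stated probability.

For a family $\mathcal A$ of subsets of $T$, define

$$Z(\mathcal A)=\sum_{A\in\mathcal A}\omega(|A|)F(A),\qquad\omega(a)=\frac{\Gamma(a+\alpha)\Gamma(N-a+\alpha)}{a!\,(N-a)!}.$$

The next lemma turns a bottleneck among splits of $T$ into a bottleneck for the whole sampler.

**Lemma 6.3.** *Let $s_0\le a_0\le d$, and let $\mathcal B\subsetneq\mathcal A$ be families of subsets of $T$ with sizes in $[a_0,N-a_0]$. Suppose that adding or removing one element of $T$ takes any member of $\mathcal A\setminus\mathcal B$ to a member of $\mathcal A$. Then*

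$$\tau_{mix}\ge e^{-O(d)}\min\{Z(\mathcal A\setminus\mathcal B)/Z(\mathcal B),\ e^{a_0L}\}.$$

*Proof.* **Step 1: simplifying the weights.** Call a labelling *thick* if all $k$ of its clusters have at least $s_0/2$ points. Since $r\le4\sigma_0\sqrt d$, we have $\sigma_0^2\ge L/d$. A thick labelling therefore has $\sigma_0^2n_j\ge1$. By Lemma 5.1(a), it also has $\|\bar x_{C_j}\|^2\le8\sigma_0^2d+10L\le18\sigma_0^2d$.

By (4), on thick labellings $\pi$ is proportional, up to a factor $e^{\pm O(d)}$, to

$$g(z)=e^{-SS(z)/2}\prod_j\Gamma(n_j+\alpha)\,n_j^{-d/2}.$$

If two thick labellings differ in at most $h$ places, the ratio of their products of gamma functions is at most

$$\Big(\frac{n+\alpha}{s_0/2+\alpha}\Big)^h\le e^{2hL}.\tag{5}$$

For $A\in\mathcal A$, let $z^A$ give label 1 to $T_1\cup T_2$, label 2 to $A$, label 3 to $T\setminus A$, and label $j$ to $T_j$ for $j\ge4$. By (3), $g(z^A)=W\omega(|A|)F(A)$, where $W$ does not depend on $A$.

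**Step 2: stray points.** For any $z$, let $A(z)=\{i\in T:z_i=2\}$, and let $h(z)$ be the Hamming distance from $z$ to $z^{A(z)}$. Put $\gamma=\beta/2$ and $H=\lfloor\gamma a_0/17\rfloor$. Suppose that $A(z)=A\in\mathcal A$ and $h(z)=h\le H$. We check the conditions of Lemma 4.1, with $z'=z^A$ and with $y_i$ the true mean of $x_i$.

By Lemma 5.1(a), the cluster means of $z^A$ are within $\sqrt{5L}\le\beta r/8$ of the respective centers

$$\frac{|T_1|\mu_1+|T_2|\mu_2}{|T_1|+|T_2|},\quad\mu_3,\quad\mu_3,\quad\mu_4,\ \dots,\ \mu_k.$$

Let $z_i\ne z_i^A$. There are two cases.

- If $i\in T_1\cup T_2$, then $y_i$ is within $(1-\beta)r$ of its old center and at least $r$ from its new one.
- Otherwise $y_i$ equals its old center and is at least $r/2$ from its new one. Here we use that $z_i\notin\{2,3\}$ when $i\in T$, by the definition of $A(z)$.

Allowing for the errors $\beta r/8$, condition 1 holds in both cases. Every cluster of $z$ has at least $a_0-h\ge\max(16h/\gamma,\,a_0/2)$ points, so condition 2 holds and $z$ is thick. Condition 3 holds with $\Xi=4hL+16d$.

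No cluster shrinks by more than half from $z^A$ to $z$. Lemma 4.1 and (5) thus give

$$g(z)\le g(z^A)\exp\big(O(d+hL)-\gamma^3hr^2/4\big).$$

By (2), there are at most $e^{hL+d}k^h$ such labellings $z$. Since $r^2\ge C_0L$,

$$\sum_{z:\,A(z)=A,\ h(z)=h}g(z)\le e^{O(d)}e^{-\gamma^3hr^2/8}g(z^A).\tag{6}$$

**Step 3: the bottleneck.** Let $V=\{z:A(z)\in\mathcal A\setminus\mathcal B,\ h(z)<H\}$. Changing one label changes $A(z)$ by at most one element and $h(z)$ by at most one. So every $z\in\partial V$ has $A(z)\in\mathcal A$ and $h(z)\le H$, and either $A(z)\in\mathcal B$ or $h(z)=H$.

For large $C_0$ we have $\gamma^3Hr^2/8\ge a_0L$. Hence, by (6),

$$g(\partial V)\le e^{O(d)}W\big(Z(\mathcal B)+e^{-a_0L}Z(\mathcal A\setminus\mathcal B)\big),\qquad g(V)\ge WZ(\mathcal A\setminus\mathcal B).$$

**Step 4: the mass of $V$.** Let $z^*$ be the true labelling, which is thick. By (3) and Lemma 5.1(a), merging $T_1$ with $T_2$ raises $SS$ by at least $(\beta n/2)(r/2)^2$. Splitting $A$ off $T$ lowers it by at most $5nL$. The factors $\prod_jn_j^{-d/2}$ for $z^A$ and $z^*$ have ratio at most $e^{kdL}$. With (5), this gives

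$$g(z^A)\le g(z^*)\exp\big(O(nL)-\beta nr^2/16\big).$$

Sum over at most $2^n$ sets $A$ and use (6). We obtain

$$\pi([V])\le k!\,\pi(V)\le\exp\big(O(nL)-\beta nr^2/16\big)\le1/2.$$

Lemma 3.1 and Step 3 complete the proof. ∎

We apply Lemma 6.3 twice. For $u\ge2$, the derivative of $\log\Gamma$ at $u$ lies between $\log(u-1)$ and $\log u$. Thus, for $\alpha\le d$ and $s_0\le a\le N/2$,

$$e^{-O(d)}(aN)^\alpha\le\omega(a)\le e^{O(d)}((a+d)N)^\alpha.\tag{7}$$

#### 6.2.1. The Small $\alpha$ Case

The first bound in the theorem is trivial when $\alpha>d$, so assume $\alpha\le d$. Let $S$ be a core. Take $a_0=s_0$ and

$$\mathcal A=\{A:|A\cap S|\ge s_0,\ |A|\le M\}.$$

Let $\mathcal B$ consist of the members of $\mathcal A$ for which either inequality is an equality. Then $S\in\mathcal A\setminus\mathcal B$.

By (7), $\omega(|A|)/\omega(s)\le e^{O(d)}(n/d)^\alpha$ for all $A\in\mathcal A$. Lemmas 5.2 and 5.4 give

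$$\frac{Z(\mathcal A\setminus\mathcal B)}{Z(\mathcal B)}\ge e^{-O(d)}\Big(\frac nd\Big)^{-\alpha}\frac{F(S)}{\sum_{A\in\mathcal B}F(A)}\ge\ell^{-O(d)}L^{d/2}\Big(\frac nd\Big)^{-\alpha}.$$

Since $e^{s_0L}\ge L^{d/2}$, Lemma 6.3 yields the first bound.

#### 6.2.2. The Large $\alpha$ Case

Here the obstruction is the one identified by Tosh and Dasgupta: the Dirichlet prior penalizes small clusters. Take $a_0=d$ and $\mathcal A=\{A:d\le|A|\le N-d\}$. Let $\mathcal B$ consist of the sets of size $d$ or $N-d$. By symmetry, $Z(\mathcal B)=2\omega(d)\sum_{|A|=d}F(A)$.

For $a+1\le N/2$, the ratio

$$\frac{\omega(a+1)}{\omega(a)}=\frac{(a+\alpha)(N-a)}{(N-a-1+\alpha)(a+1)}$$

increases with $\alpha$. Put $\alpha'=\min(\alpha,d)$. For $\eta N/2\le a\le2\eta N$, monotonicity and (7) give

$$\omega(a)/\omega(d)\ge e^{-O(d)}(a/d)^{\alpha'}\ge e^{-O(d)}e^{\alpha'L/3}.$$

Lemma 5.2 now shows that $Z(\mathcal A\setminus\mathcal B)/Z(\mathcal B)\ge e^{-O(d)}e^{\alpha'L/3}$. Lemma 6.3 yields the second bound.

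If $\alpha L\le3d\ell/8$, the first bound is at least $\ell^{-O(d)}L^{d/8}$. Otherwise the second is at least $e^{-O(d)}L^{d/8}$. Both exceed $L^{d/9}$ for large $C_0$. This proves Theorem 6.2. ∎

#### 6.2.3. Data Drawn from the Model

**Corollary 6.4.** *For every $k\ge3$, $\alpha>0$ and $\epsilon>0$ there is a constant $C_1$ with the following property. Draw the data from (1), where $C_1d\le n\le e^d$ and $\sigma_0^2d\ge C_1\sigma^2\log(n/d)$. Then with probability at least $1-\epsilon$, every single-site sampler for the same model has*

$$\tau_{mix}\ge(\log(n/d))^{(1/2-\epsilon)d}.$$

*Proof.* Choose $\beta$ so that $\min_jw_j\ge2\beta$ with probability at least $1-\epsilon/2$. Taking $C_1$ large forces $n$ and $d$ to be large. By the law of large numbers, except with further probability $\epsilon/4$, we have $r^2\ge\sigma_0^2d$, and $|T_j|\ge\beta n$ and $\|\mu_j-\mu_0\|\le2\sigma_0\sqrt d$ for all $j$. Condition on the means and labels, and apply the first bound of Theorem 6.2, using $(n/d)^{-\alpha}\ge e^{-\alpha d}$. ∎

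Suppose that $k$, $\alpha$, $n/d$ and $\sigma_0^2d/\sigma^2$ are held fixed. The corollary gives $\tau_{mix}\ge e^{\Omega(n)}$, and this order is optimal for the collapsed sampler. Indeed, on the event used above, Lemma 5.1(a) gives $\sum_jn_j\|\bar x_{C_j}\|^2=O(n)$ for every labelling. Since $SS(z)=\sum_i\|x_i\|^2-\sum_jn_j\|\bar x_{C_j}\|^2$, the right side of (4) varies by at most $e^{O(n)}$. Lemma 3.2 then gives $\tau_{mix}\le e^{O(n)}$.

## 7. Discussion

Our bounds concern the worst starting state. We do not show that a random initialization finds a core. The constant $C_0$ is very large, so the result describes growth rates and gives no useful number at practical sample sizes. Theorem 6.2 does not cover $k=2$, or fixed $d$ with $n\to\infty$. Whether $\frac d2\log\log(n/d)$ is the true order of $\log\tau_{mix}$ for fixed $\alpha$ and $n/d\to\infty$ remains open.

## Appendix

### A. Proof of Lemma 4.1

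Assume $h\ge1$. Put $\rho_i=\|y_i-c_{z_i}\|$ and $Q_E=\sum_{i\in E}\rho_i^2$. Let $U_j=\sum_{i:z_i=j}(x_i-c_j)$, and let $n_j$ be the cluster sizes of $z$. Expanding squares gives

$$SS(z)-SS(z')=\sum_{i\in D}\big(\rho_i^2-\|y_i-c_{z'_i}\|^2\big)+2\sum_{i\in D}\xi_i\cdot(c_{z'_i}-c_{z_i})-\sum_j\frac{\|U_j\|^2}{n_j}.$$

The first term is at least $\gamma Q_D$.

For the second term, divide $D$ into at most $k^2$ groups according to the pair $(z'_i,z_i)$. Since $\|c_{z'_i}-c_{z_i}\|\le2\rho_i$, a group $E$ contributes at most $4\sqrt{\Xi Q_E}\le\gamma Q_E/4+16\Xi/\gamma$ in absolute value.

For the third term, note that $\sum_{i:z'_i=j}(x_i-c_j)=0$. So $U_j$ is the sum of $x_i-c_j$ over the points entering cluster $j$, minus the same sum over the points leaving it. If $D_j$ is the set of all these points, then $\|U_j\|\le\sqrt{hQ_{D_j}}+2\sqrt{h\Xi}$. Since $\sum_jQ_{D_j}=2Q_D$, condition 2 gives

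$$\sum_j\|U_j\|^2/n_j\le\gamma Q_D/4+k\Xi.$$

Altogether $SS(z)-SS(z')\ge\gamma Q_D/2-17k^2\Xi/\gamma$. Finally, $Q_D\ge h\gamma^2r^2$. ∎

### B. Proof of Lemma 5.1

For each $A$, the quantity $|A|\|\bar\xi_A\|^2$ has law $\chi^2_d$. We apply (F1) and a union bound, using (2) in (a) and (c), and $\binom nM\le e^{2M\ell}$ in (b). The four failure probabilities are at most

$$n2^{d/2}e^{-3d},\qquad2^{d/2}e^{-M\ell},\qquad e^{d(L+1)}\big(3Le^{1-2L-2\ell}\big)^{d/2},\qquad2^{d/2}e^{-2d}.$$

Each is at most $e^{-d}$. ∎

### C. Proof of Lemma 5.2

We begin with two estimates on $F$. Let $e_\theta(x)=\exp(\theta\cdot x-\|\theta\|^2/2)$, the density of $\mathcal N(\theta,I_d)$ relative to $\mathcal N(0,I_d)$. For $|A|=a\le N/2$, put $\kappa=a/(N-a)$ and

$$\Lambda_{A,\theta}=\prod_{i\in A}e_\theta(\xi_i)\prod_{i\in T\setminus A}e_{-\kappa\theta}(\xi_i).$$

Then $\mathbb E\Lambda_{A,\theta}=1$. Since $m=a/(1+\kappa)$, completing the square gives

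$$\log\Lambda_{A,\theta}=\frac m2\|\bar\xi_A-\bar\xi_{T\setminus A}\|^2-\frac{a(1+\kappa)}2\|\theta-(\bar\xi_A-\bar\xi_T)\|^2.$$

Hence $\binom NaF(A)=((1+\kappa)^2/2\pi)^{d/2}\int\Lambda_{A,\theta}\,d\theta$, and the prefactor is at most one. By Markov's inequality, at least half of this Gaussian integral lies within $\sqrt{2d/a}$ of its center. On $G$, therefore,

$$F(A)\le2\binom Na^{-1}\int_{\|\theta\|\le R}\Lambda_{A,\theta}\,d\theta,\tag{8}$$

where we may take $R=3\sqrt L$ if $s_0\le a\le M$, and $R=4\sqrt\ell$ if $a=M$.

In the other direction, $m\le a$ and $m\|\bar\xi_A-\bar\xi_{T\setminus A}\|^2\ge a\|\bar\xi_A\|^2-N\|\bar\xi_T\|^2$. So on $G$,

$$\binom NaF(A)\ge e^{-4d}a^{-d/2}e^{a\|\bar\xi_A\|^2/2}=e^{-4d}(2\pi)^{-d/2}\int\prod_{i\in A}e_\theta(\xi_i)\,d\theta.\tag{9}$$

**The upper bounds.** By (8) and (F4), $\mathbb E[1_G\sum_{|A|=a}F(A)]\le2(2\pi eR^2/d)^{d/2}$. Apply Markov's inequality with factor $e^d$, once for $a=M$ and once for $a=d$.

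**The lower bound.** Let $\langle\cdot\rangle$ denote the average over the ball $\|\theta\|^2\le L/3$. Put

$$X=\Big\langle\prod_{i\in T}(1-\eta+\eta e_\theta(\xi_i))\Big\rangle=\sum_{A\subset T}X_A,\qquad X_A=\eta^{|A|}(1-\eta)^{N-|A|}\Big\langle\prod_{i\in A}e_\theta(\xi_i)\Big\rangle.$$

We have $1/(1+v)\le1-v+2v^2$ for $v\ge-1/2$. In the ball, $e_\theta(\xi_i)$ has mean one and variance at most $e^{L/3}$. By Jensen's inequality,

$$\mathbb E[1/X]\le(1+2\eta^2e^{L/3})^N\le e^{2d}.$$

Thus $X\ge e^{-3d}$ except with probability $e^{-d}$.

By the binomial Chernoff bound, the terms with $|A|\notin[\eta N/2,2\eta N]$ have total expectation at most $2e^{-\eta N/8}\le e^{-5d}$. Except with probability $e^{-d}$, they sum to at most $e^{-4d}$.

For the remaining terms, use $\eta^a(1-\eta)^{N-a}\le\binom Na^{-1}$, (9) and (F4) to get $X_A\le e^{O(d)}(d/L)^{d/2}F(A)$. These terms sum to at least $e^{-3d}/2$, which proves the claim. ∎

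### D. Proof of Lemma 5.3

We use the second moment method and then amplify the probability by concentration, a technique due to Frieze (1990).

Let $\lambda_1^2=2L+\ell^2-4\ell\log\ell$ and $I=[\lambda_1,\lambda_1+1/\lambda_1]$. Let $\mathcal U$ be a maximal set of unit vectors at pairwise distances at least $\varepsilon=2\ell/\sqrt L$. Balls of radius $2\varepsilon$ around its members cover the shell $1\le\|x\|\le1+\varepsilon$. This shell has at least the volume of the unit ball, because $d\varepsilon\ge1$. Hence

$$\log|\mathcal U|\ge d\ell/2-d\log(4\ell).\tag{10}$$

Choose $s$ disjoint blocks in $T$, each of size $b=\lfloor N/s\rfloor\ge e^L$. Let $Y$ count the pairs $(u,S)$ such that:

- $u\in\mathcal U$, and $S$ consists of one index from each block;
- $\xi_i\cdot u\in I$ for all $i\in S$;
- the matrix with rows $\xi_i-(\xi_i\cdot u)u$, for $i\in S$, has operator norm at most $4\sqrt d$.

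Put $p=\Pr(\xi_1\cdot u\in I)\ge e^{-\lambda_1^2/2-\ell}$. The third condition is independent of the second, and it has probability at least $1/2$ by (F2). So $\mathbb EY\ge|\mathcal U|(bp)^s/2$.

Let $p_{uv}=\Pr(\xi_1\cdot u\in I,\ \xi_1\cdot v\in I)$. Dropping the third condition and using independence of the blocks,

$$\mathbb EY^2\le(bp)^{2s}\sum_{u,v\in\mathcal U}\Big(1+\frac{p_{uv}}{bp^2}\Big)^s.$$

We have $1/(bp)\le\exp(\ell^2/2-2\ell\log\ell+\ell)$. A term with $u=v$ is therefore at most $\exp(d\ell/2-2d\log\ell+3d)$, which is at most $|\mathcal U|$ by (10).

If $u\ne v$, then $\|u+v\|^2\le4-\varepsilon^2$, so

$$p_{uv}\le\Pr(\xi_1\cdot(u+v)\ge2\lambda_1)\le e^{-2\lambda_1^2/(4-\varepsilon^2)}\le e^{-\lambda_1^2/2-\ell^2}.$$

It follows that $p_{uv}/(bp^2)\le1/L$, and the term is at most $e^{d/L}$. By Cauchy–Schwarz,

$$\Pr(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2\ge e^{-d/L}/8.$$

Apply (F3) to the closed set $\{Y>0\}$ with $\Delta^2=8d\ell/L$. Except with probability $8e^{-d\ell/L}$, the array $(\xi_i)_{i\in T}$ is within Euclidean distance $\Delta$ of an array $\xi'$ that has a counted pair $(u,S)$. For this pair, $\|\bar\xi'_S\|\ge\lambda_1$, and each $S'\subset S$ of size $s_0$ satisfies

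$$\|\bar\xi'_{S'}\|^2\le(\lambda_1+1/\lambda_1)^2+16d/s_0\le2L+17\ell^2.$$

Passing from $\xi'$ to $\xi$ moves the mean of a set $A$ by at most $\Delta/\sqrt{|A|}$. This is at most $3\ell/\sqrt L$ for $S$, and at most $3\ell^{3/2}/\sqrt L$ for $S'$. Thus

$$\|\bar\xi_S\|^2\ge\lambda_1^2-O(\ell),\qquad\|\bar\xi_{S'}\|^2\le2L+17\ell^2+O(\ell^{3/2}),$$

and $S$ is a core. ∎

### E. Proof of Lemma 5.4

By (2) and (9), on $G$ every core satisfies

$$\log F(S)\ge-sL-\frac d2\log d+\frac s2(2L+\ell^2-5\ell\log\ell)-5d\ge\frac d2\log\frac Ld-O(d\log\ell).$$

This is the first claim. For the second, a core depends on the data, so we sum over all possible cores.

**Step 1: there are few cores.** Put $y=s(2L+\ell^2-5\ell\log\ell)/d$, which lies in $[1,L]$. By (2) and (F1), the expected number of cores is at most

$$e^{sL+d}(ye^{1-y})^{d/2}\le\exp\Big(\frac{d\ell}2-\frac{s\ell^2}2+O(d\log\ell)\Big)\le\ell^{O(d)}.\tag{11}$$

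**Step 2: a change of measure.** Fix $S$, and condition on values of $(\xi_i)_{i\in S}$ that make it a core. Write $\mathbb E_S$ for the conditional expectation. Fix $S'\subset S$ of size $s_0$ and a size $a\in[s_0,M]$. Consider a set $A$ of size $a$ with $A\cap S=S'$, and a vector $\theta$ with $0<\|\theta\|\le3\sqrt L$. The factors of $\Lambda_{A,\theta}$ are of three kinds.

The factors indexed by $S'$ multiply to $\exp\big(s_0(\theta\cdot\bar\xi_{S'}-\|\theta\|^2/2)\big)$.

On $G$, the factors indexed by $S\setminus S'$ multiply to at most $\exp(\kappa\|\theta\|s\sqrt{5L})$. This is $e^{O(d)}$, since $\kappa\le2/(\beta L)$.

The remaining factors form a probability density, under which the $\xi_i$ with $i\in A\setminus S$ are independent $\mathcal N(\theta,I_d)$. We bound the probability of $G$ under this density, as in the testing argument of Schwartz (1965). By Lemma 5.1(c), on $G$ fewer than $d$ of these vectors satisfy $\xi_i\cdot\theta\ge\lambda\|\theta\|$. Under the new density, the number $J$ that do is $\text{Binomial}(a-s_0,q)$, where

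$$q=\Pr(\mathcal N(0,1)\ge\lambda-\|\theta\|)\ge L^{-1}e^{-(\lambda-\|\theta\|)^2/2}.$$

Moreover, $\Pr(J<d)\le e^d\,\mathbb Ee^{-J}\le e^{2d-aq/2}$. Combining the three kinds of factors,

$$\mathbb E_S[1_G\Lambda_{A,\theta}]\le e^{O(d)}e^{-aq/2}\exp\big(s_0(\theta\cdot\bar\xi_{S'}-\|\theta\|^2/2)\big).$$

**Step 3: summing over $A$.** At most a fraction $(a/N)^{s_0}$ of the $a$-element subsets of $T$ contain $S'$. We have $v^{s_0}e^{-v/2}\le s_0^{s_0}$ for all $v\ge0$, and $s_0/N\le e^{-L}$. Since $\lambda^2/2=L+\ell$,

$$(a/N)^{s_0}e^{-aq/2}\le\Big(\frac{s_0}{Nq}\Big)^{s_0}\le\exp\big(s_0(2\ell-\lambda\|\theta\|+\|\theta\|^2/2)\big).$$

By (8), it follows that

$$\mathbb E_S\Big[1_G\sum_{A\cap S=S',\ |A|=a}F(A)\Big]\le e^{O(d)}\int_{\|\theta\|\le3\sqrt L}e^{s_0(\theta\cdot\bar\xi_{S'}-\lambda\|\theta\|)}\,d\theta.\tag{12}$$

**Step 4: the integral.** Because $S$ is a core, $\|\bar\xi_{S'}\|\le\lambda+9\ell^2/\lambda$. Let $\theta_1$ be the coordinate of $\theta$ along $\bar\xi_{S'}$, and let $\theta_\perp$ be the orthogonal part. We have $\|\theta\|-|\theta_1|\ge\|\theta_\perp\|^2/(2\|\theta\|)$ and $\|\theta\|\le3\lambda$. Hence

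$$\theta\cdot\bar\xi_{S'}-\lambda\|\theta\|\le27\ell^2-\lambda(\|\theta\|-|\theta_1|)\le27\ell^2-\|\theta_\perp\|^2/6.$$

The integral in (12) is therefore at most

$$e^{27\ell^2s_0}\cdot6\sqrt L\cdot(6\pi/s_0)^{(d-1)/2}\le\ell^{O(d)}d^{-d/2}.$$

There are at most $2^sn=e^{O(d)}$ choices of $(S',a)$. Summing over these, and then over $S$ by (11), gives

$$\mathbb E\Big[1_G\sum_{S\text{ a core}}\ \sum_{|A\cap S|=s_0,\ |A|\le M}F(A)\Big]\le\ell^{O(d)}d^{-d/2}.$$

Markov's inequality with factor $e^d$ proves the second claim for all cores at once. ∎
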